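# Indefinite Linear-Quadratic Control with a Noisy Common Observation: Finite-Horizon Well-Posedness Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Nie and Wu study an indefinite partially observed linear-quadratic mean-field game in which state and control multiply a scalar common noise, and a public signal reveals that noise exactly. There, relaxed compensators locate the critical control weight above which an agent's cost is bounded below. We show that no effective criterion does so when the signal has any correlation $\rho<1$ with the noise and controls are adapted to the actual observations. In a fixed dimension and on a fixed finite horizon, we construct systems with piecewise constant integer coefficients whose critical weight is exactly
$$\exp\Big(-\frac{\kappa^2(1-\rho^2)}{2(1+s^2)}\Big).$$
Here $\kappa$ is any positive even integer, and $s$ is the supremum of any nonempty recursively enumerable set of positive rationals. Hence no algorithm distinguishes coercive costs from costs that are unbounded below, and one fixed system has a noncomputable critical weight at every computable $\rho<1$. If the multiplicative noise is instead private and multidimensional, well-posedness is undecidable even for constant coefficients.

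**Keywords.** Indefinite linear-quadratic control, Partial observation, Common noise, Relaxed compensator, Undecidability.

**AMS subject classification.** 49N10, 93E20, 93E11, 03D35, 91A16

## 1. Introduction

Fix $T>0$ and a filtered probability space satisfying the usual conditions. It carries independent Brownian motions $W^0$, $\widetilde W^0$ and $\overline W$. The first two are scalar, and represent the common noise and the error in its observation. The third is $n$-dimensional and is the noise in an agent's own sensor.

### 1.1 Motivation

An investor's position multiplies a market shock, so her control enters the diffusion term of her wealth. In the mean-field game of Chen, Nie and Wu [6], every investor recovers this shock exactly from a public signal. If the signal is only an index correlated with the shock, part of the multiplicative noise is hidden. We ask whether their criterion for indefinite problems survives this change.

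It suffices to consider one agent's limiting problem, without mean-field or inhomogeneous terms. Her state $X\in\mathbb R^n$, individual observation $Y$ and common observation $\theta$ start from zero and satisfy
$$dX_t=(A_tX_t+B_tu_t)\,dt+(D_tX_t+F_tu_t)\,dW^0_t,\tag{1.1}$$
$$dY_t=G_tX_t\,dt+d\overline W_t,\qquad d\theta_t=\rho\,dW_t^0+\bar\rho\,d\widetilde W^0_t,\tag{1.2}$$
where $\rho\in[0,1]$ and $\bar\rho=\sqrt{1-\rho^2}$. She chooses $u_t\in\mathbb R^m$ to minimize
$$J_\gamma(u)=\frac12\,\mathbb E\Big[\gamma\int_0^T|u_t|^2dt+\langle LX_T,X_T\rangle\Big],\tag{1.3}$$
with $L$ symmetric and possibly indefinite. The case $\rho=1$ belongs to the model of [6].

The cost is bounded below for large $\gamma$. The first question about an indefinite problem is how far $\gamma$ can be lowered. For $\rho=1$ a Riccati inequality answers it. We prove that for $\rho<1$ no algorithm does.

### 1.2 Literature review and contributions

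Indefinite stochastic linear-quadratic (LQ) control goes back to Chen, Li and Zhou [5]. Ait Rami, Moore and Zhou [2] used matrix inequalities for it, and Sun, Li and Yong [17] proved that uniform convexity is equivalent to strongly regular solvability of the Riccati equation. Relaxed compensators come from the equivalent cost functionals of Yu [21]; see also [8].

Under partial observation with additive noise, estimation separates from control [20, 19, 18]. The paper [6] admits multiplicative noise, provided that it is observed exactly. It shows that uniform convexity, Riccati solvability and the existence of a relaxed compensator remain equivalent, and it points out that its method needs the common observation.

Without that observation, the control affects what the agent learns. This is the dual effect [3]. Under multiplicative or action-dependent observations, linear or certainty-equivalent controls are known to be suboptimal [7, 15, 12]. These results leave open whether some other effective criterion exists.

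For finite-state partially observed problems, infinite horizons lead to undecidability [10], while finite horizons are PSPACE-hard but decidable [14]. Diophantine equations have been encoded in matrix-exponential equations [13] and in quantum control [4]. We borrow a classical device from this area: boundary conditions on an oscillator force integers, and a further constraint singles out $\pi$ [1], [11, Chapter 9]. We also use the classical quadratic equations of the Veronese variety. The new step is a uniform quantitative form of this encoding, which turns it into a bound on a filtering error.

| Literature | State | Multiplicative noise | Finite-horizon result |
|---|---|---|---|
| Sun, Li & Yong [17] | Observed | Observed | Riccati criterion |
| Sun & Xiong [18] | Partially observed | None | Separation |
| Chen, Nie & Wu [6] | Partially observed | Observed exactly | Compensator criterion |
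| This paper | Partially observed | Observed with error, or private | Undecidable |

The contributions are as follows.

(1) We find the critical weight exactly, for all $\rho$, in a family with scalar common noise and piecewise constant coefficients (Theorem 3.4).

(2) For every $\rho<1$, the critical weight cannot be approximated within any factor, and it can be a noncomputable number. No system of machine-checkable certificates of well-posedness covers all coercive instances (Corollary 3.5).

(3) Undecidability also holds for constant coefficients, if state and control may multiply a multidimensional private noise (Theorem 4.2).

(4) Existence of $\varepsilon$-Nash equilibria is undecidable for $\rho<1$. With a noise-free individual sensor, even a definite problem can have a noncomputable value (Section 5).

### 1.3 Notations and terminology

We write $\|\cdot\|$ for the $L^2$ norm in time and $|\cdot|_\infty$ for the maximum norm of a vector. We identify $\mathbb C$ with $\mathbb R^2$ and put $\mathsf S=\{1,4,9,\dots\}$. The symbol $\gg0$ means uniformly positive definite.

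A set is *recursively enumerable* (r.e.) if a program lists it. A real number is *computable* if a program approximates it to any prescribed accuracy. It is *left-computable* if it is the supremum of an r.e. set of rationals. Some left-computable numbers are not computable [16].

Section 2 formulates the problem. Section 3 treats a noisy common observation, Section 4 treats constant coefficients, and Section 5 gives two applications.

## 2. Problem Formulation

We consider systems with a finite description.

**(H)** $T$ is an integer. The matrices $A,B,D,F,G,L$ have integer entries and are constant on each interval $(j,j+1)$.

**Definition 2.1.** A progressively measurable control $u$ is *admissible* if $\mathbb E\sup_t|u_t|^2<\infty$ and $u_t=\varphi_t(Y,\theta)$ for a nonanticipative Borel map $\varphi$, where $Y$ is the observation generated by $u$.

**Problem (NO).** Minimize $J_\gamma$ over admissible controls.

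The problem is *well-posed* if its infimum is finite. It is *coercive* if $J_\gamma(u)\ge c\,\mathbb E\|u\|^2$ for some $c>0$ and all admissible $u$. Its *critical weight* is
$$\gamma_*(\rho)=\inf\{\gamma\ge0:\ \text{Problem (NO) is well-posed}\}.$$

As in [6], a *relaxed compensator* is an absolutely continuous symmetric matrix function $P$ such that
$$\begin{pmatrix}\dot P+PA+A^\top P+D^\top PD&PB+D^\top PF\\ B^\top P+F^\top PD&\gamma I+F^\top PF\end{pmatrix}\ge0,\qquad \gamma I+F^\top PF\gg0,\qquad P_T\le L.\tag{2.1}$$
The following consequence of the known theory is proved in Appendix A.

**Proposition 2.2.** *Assume (H).*

*(i) For every $\rho$, the existence of a relaxed compensator implies $J_\gamma\ge0$.*

*(ii) A relaxed compensator exists for every $\gamma>\gamma_*(1)$. One algorithm computes $\gamma_*(1)$ from the coefficients to any prescribed accuracy.*

**Remark 2.3.** Definition 2.1 uses the actual observation, as in [18]. In [6], controls must also be adapted to $\theta$ and the uncontrolled observation. For $\rho=1$ this does not change the critical weight, as Appendix A shows. For $\rho<1$ it would forbid the agent to learn anything from her sensor, because the uncontrolled observation here is $\overline W$. We therefore do not impose it.

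## 3. The Critical Weight under a Noisy Common Observation

In our systems the agent profits from predicting one increment of $W^0$. Her control determines finitely many stochastic integrals, which she later observes and combines with coefficients $\lambda$. The unwanted noise in the combination is bilinear in $\lambda$ and her control. We arrange that it is small only if $\lambda$ encodes an integer zero of a polynomial.

### 3.1 Bilinear encoding

Fix $U\in\mathbb Z[x_1,\dots,x_k]$ and an even $d\ge4$ with $d>\deg U$. Let $(\tau,\tau_0)$ be $(\pi^2,10)$ or $(2\pi,6)$. Let $\widehat U(x_1,\dots,x_{k+1})$ be the form of degree $d-1$ that equals $U$ when $x_{k+1}=1$. For $\lambda=(\lambda_0,\dots,\lambda_{k+3})$, define three forms of degree $d$:
$$\Phi_0=\sum_i\lambda_i^d,\qquad \Phi_1=\lambda_0\widehat U(\lambda_1,\dots,\lambda_{k+1}),\qquad \Phi_2=\lambda_0^{d-2}\big((\lambda_{k+1}-\tau_0\lambda_0)^2+\lambda_{k+2}^2-\lambda_0^2\big).$$
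The coordinate $\lambda_{k+3}$ is needed only in Section 4.

Let $a=(a_\alpha)$ be a real array indexed by the monomials $\lambda^\alpha$ of degree $d$, and let $a_*$ be the entry of $\lambda_0^d$. Write $\Phi[a]$ for the result of replacing each $\lambda^\alpha$ in $\Phi$ by $a_\alpha$. With $e_i$ the unit multi-indices, consider the bilinear *residuals*
$$\lambda_ia_{\beta+e_j}-\lambda_ja_{\beta+e_i}\qquad(|\beta|=d-1,\ 0\le i,j\le k+3),\tag{3.1}$$
$$\lambda_i\Phi_1[a],\qquad\lambda_i\Phi_2[a]\qquad(0\le i\le k+3).\tag{3.2}$$
If $a_\alpha=c\lambda^\alpha$, then (3.1) vanishes. So does (3.2), if moreover $U(\nu)=0$ and
$$(\lambda_0,\dots,\lambda_{k+2})=\big(1,\tau\nu_1,\dots,\tau\nu_k,\tau,\sqrt{1-(\tau-\tau_0)^2}\big).\tag{3.3}$$
We need an approximate converse whose constant does not depend on the size of $\nu$.

**Lemma 3.1.** *There is an integer $K\ge1$, computable from $U$ and $d$, with the following property. Suppose that all residuals (3.1)–(3.2) have modulus at most $\eta$, and that $|\lambda|_\infty|a_*|>K\eta$. Then $h:=\lambda_0\Phi_0[a]\neq0$. With $\omega=\lambda/\lambda_0$ and $\chi=\eta|\omega|_\infty/|h|$, we have:*

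*(i) $\chi\le1/(100|\omega|_\infty)$, and in particular $|h|\ge100\eta$;*

*(ii) if integers $\nu_1,\dots,\nu_{k+1}$ satisfy $|\omega_j-\tau\nu_j|\le20\chi$, then $U(\nu_1,\dots,\nu_k)=0$.*

*Proof.* Below, $C$ denotes constants computable from $U$ and $d$. We take $K$ so large that $\delta=1/(K-d)$ is small in terms of them.

The statement is invariant under $(\lambda,a)\mapsto(\lambda/t,ta)$ for $t\ne0$. So assume $\lambda_i=1=|\lambda|_\infty$ for some $i$. Put $c=a_{de_i}$ and $\varepsilon=|\lambda_0|$. By (3.1), $|a_{\beta+e_j}-\lambda_ja_{\beta+e_i}|\le\eta$. Applying this at most $d$ times gives
$$|a_\alpha-c\lambda^\alpha|\le d\eta\quad\text{for all }\alpha.\tag{3.4}$$
Hence $|c|\varepsilon^d\ge|a_*|-d\eta>(K-d)\eta$. Thus $c\ne0$, $\varepsilon>0$, $|\omega|_\infty=1/\varepsilon$, and
$$\eta\le\delta|c|\varepsilon^d.\tag{3.5}$$
Since $\Phi_0(\lambda)\ge1$, (3.4) gives $|\Phi_0[a]|\ge|c|-C\eta\ge|c|/2$. Therefore $|h|\ge|c|\varepsilon/2$ and $\chi\le2\delta\varepsilon^{d-2}$. This proves (i).

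For $l=1,2$, the bounds on (3.2) and (3.4) give $|c\,\Phi_l(\lambda)|\le C\eta$. By (3.5), $|\Phi_l(\omega)|\le C\delta$.

The case $l=2$ yields $|\omega_{k+1}-\tau_0|\le2$. Then $|\tau\nu_{k+1}-\tau|\le4<\tau$, so $\nu_{k+1}=1$.

For $l=1$, the points $(\omega_1,\dots,\omega_{k+1})$ and $\tau\nu$ lie in the cube of radius $2/\varepsilon$. They differ by at most $40\delta\varepsilon^{d-2}$ in each coordinate. On that cube $|\nabla\widehat U|\le C\varepsilon^{-(d-2)}$. It follows that
$$|\widehat U(\nu)|\le|\widehat U(\tau\nu)|\le|\Phi_1(\omega)|+C\delta<1.$$
The integer $\widehat U(\nu)=U(\nu_1,\dots,\nu_k)$ is therefore zero. ∎

We use the Davis–Putnam–Robinson–Matiyasevich theorem [11]: *every r.e. set of integer tuples is a projection of the set of integer zeros of a polynomial with integer coefficients.*

**Lemma 3.2.** *There are fixed $k,d$ and an algorithm with the following property. Given a program that lists a nonempty set of positive rationals with supremum $s\in(0,\infty]$, it returns $U\in\mathbb Z[x_1,\dots,x_k]$ of degree less than $d$ such that, for $p,q\in\mathsf S$,*
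$$U(p,q,\cdot)\text{ has a zero in }\mathsf S^{k-2}\iff (p+1)/q<s.$$
*The supremum of $p/q$ over these pairs is $s$.*

*Proof.* The triples $(e,p,q)$ such that $q\ge1$ and program $e$ lists a rational above $(p+1)/q$ form an r.e. set. Represent it by one polynomial, and substitute the given $e$.

Every integer $z$ equals $y+y'-y''$ with $y,y',y''\in\mathsf S$. Indeed, choose $y$ so that $z-y$ is odd and of modulus at least $3$; it is then a difference of two positive squares. Make this substitution for each auxiliary unknown.

The last assertion holds because ratios of squares are dense in $(0,\infty)$, and $p,q$ may be multiplied by a large common square. ∎

### 3.2 Construction of the system

Take $U$ from Lemma 3.2, $\tau=\pi^2$, and $K$ from Lemma 3.1. Let $s_0$ be the first rational listed by the program, and choose an integer $M\ge K/s_0$. Then $K\le sM$. Fix a positive even integer $\kappa$.

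The state consists of an array $a$, scalars $x_j,y_j$ for $1\le j\le k+1$, a vector $\xi\in\mathbb R^{k+4}$, and $Z,V\in\mathbb C$. The control is $(u^a,u^x,u^Z,u^V)$. A component stays constant whenever no equation is given for it.

**Loading, on $[0,1]$.** Let $\dot a=u^a$ and $\dot Z=u^Z$.

**Recording, on $[1,T-2]$.** Let $d\xi=f_t\,dW^0$, where $f_t$ is linear in the state and control. We specify $f_t$ through the linear form $\lambda\mapsto\langle\lambda,f_t\rangle$. On successive unit intervals it equals:

- (a) $\lambda_1a_*$ on $[1,2]$, during which also $dZ=-\frac{\kappa^2}{2}Z\,dt+\mathrm i\kappa Z\,dW^0$;
- (b) $\lambda_2a_*$ on $[2,3]$;
- (c) $M(\lambda_0u^x+\lambda_jx_j)$ on one interval for each $j$, during which $\dot x_j=y_j+\Phi_0[a]$ and $\dot y_j=u^x$;
- (d) $M\lambda_ix_j$ for each pair $i,j$, and $M$ times each residual (3.1)–(3.2), on one interval apiece.

**Reading, on $[T-2,T-1]$.** Let $G$ be the coordinate projection onto $\xi$. At all other times $G=0$.

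**Guessing, on $[T-1,T]$.** Let $\dot V=u^V$.

Finally, put $\langle LX,X\rangle=-2\operatorname{Re}(\overline VZ)$. The system satisfies (H), and $n,m,T$ depend only on the fixed numbers $k,d$. Write $\Delta_j$ for an increment over $[j,j+1]$. By Itô's formula,
$$Z_T=Z_1\exp(\mathrm i\kappa\Delta_1W^0).\tag{3.6}$$

**Lemma 3.3.** *(i) For every square-integrable control path and every $\lambda$,*
$$\int_1^{T-2}\big(\mathbf 1_{[1,2]}(t)-\langle\lambda,f_t\rangle\big)^2dt\ge\frac1{1+s^2}.$$

*(ii) Let $p,q\in\mathsf S$ with $(p+1)/q<s$. There are a bounded deterministic $(u^a,u^x)$ and a vector $\lambda$ such that $\langle\lambda,f\rangle=p\mathbf 1_{[1,2]}+q\mathbf 1_{[2,3]}$.*

*Proof.* (i) We may assume $s<\infty$. Let $M\eta$ be the $L^2$ norm of $\langle\lambda,f\rangle$ on $[3,T-2]$. We claim that
$$|\lambda_1a_*|\le\max\{s|\lambda_2a_*|,\,K\eta\}.\tag{3.7}$$

Suppose $|\lambda_1a_*|>K\eta$, so that Lemma 3.1 applies. Rescale $\lambda$ and the control inversely to get $|\lambda|_\infty=1$, and put $\varepsilon=|\lambda_0|$.

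Fix $j$ and identify its interval in (c) with $[0,1]$. There $x_j(0)=0$, $\dot x_j(0)=\Phi_0[a]$ and $\ddot x_j=u^x$. By (c) and (d),
$$\|\ddot x_j+\omega_jx_j\|\le\eta/\varepsilon,\qquad|x_j(1)|\le\eta.$$
The function $w(t)=x_j(t)-tx_j(1)$ vanishes at both ends, and $\|\ddot w+\omega_jw\|\le2\eta/\varepsilon$. Since $\dot w$ has a zero,
$$|\Phi_0[a]|-\eta\le|\dot w(0)|\le\|\ddot w\|\le(\|w\|+2\eta)/\varepsilon.$$
Hence $\|w\|\ge|h|-3\eta\ge|h|/2$. Expanding $w$ in a sine series gives
$$\operatorname{dist}(\omega_j,\pi^2\mathsf S)\le\frac{\|\ddot w+\omega_jw\|}{\|w\|}\le4\chi.$$

Choose $\nu_j\in\mathsf S$ attaining this distance. Lemma 3.1(ii) gives $U(\nu_1,\dots,\nu_k)=0$. So $p=\nu_1$ and $q=\nu_2$ satisfy $(p+1)/q<s$. Lemma 3.1(i) gives $|\omega_j/\pi^2-\nu_j|\le\varepsilon/3$, and hence $p,q\le1/\varepsilon$. Therefore
$$\frac{|\lambda_1|}{|\lambda_2|}\le\frac{p+\varepsilon/3}{q-\varepsilon/3}\le\frac{p+1}{q}<s,$$
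where the middle step uses $\varepsilon(p+q+1)/3\le1\le q$. This proves (3.7).

Put $b=\lambda_1a_*$. By (3.7) and $K\le sM$, the integral in (i) equals
$$(1-b)^2+(\lambda_2a_*)^2+M^2\eta^2\ \ge\ (1-b)^2+b^2/s^2\ \ge\ \frac1{1+s^2}.$$

(ii) Extend $(p,q)$ to a zero $\nu\in\mathsf S^k$ of $U$. Define $\lambda$ by (3.3) and $\lambda_{k+3}=0$. Load $a_\alpha=\pi^{-2}\lambda^\alpha$, and steer
$$x_j(t)=\Phi_0[a]\,\frac{\sin(\sqrt{\lambda_j}\,t)}{\sqrt{\lambda_j}}.$$
All expressions in (c) and (d) then vanish, while $\lambda_1a_*=p$ and $\lambda_2a_*=q$. ∎

### 3.3 The critical weight

**Theorem 3.4.** *There are fixed $n,m,T$ and an algorithm with the following property. Its input is a positive even integer $\kappa$ and a program listing a nonempty set of positive rationals with supremum $s\in(0,\infty]$. Its output is a system satisfying (H) such that, for every $\rho\in[0,1]$,*
$$\gamma_*(\rho)=\exp\Big(-\frac{\kappa^2(1-\rho^2)}{2(1+s^2)}\Big),\tag{3.8}$$
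*read as $1$ if $s=\infty$. Moreover, $J_\gamma(u)\ge\frac12(\gamma-\gamma_*(\rho))\,\mathbb E\|u\|^2$ for every admissible $u$.*

*Proof.* Use the system of Section 3.2, and let $\Gamma$ be the right side of (3.8).

**Step 1: a lower bound on the cost.** The Brownian motion $W^\perp=\bar\rho W^0-\rho\widetilde W^0$ is independent of
$$\mathscr G=\sigma(\theta_t,\overline W_t:t\le T),$$
and $W^0=\rho\theta+\bar\rho W^\perp$.

Let $u$ be admissible. Up to time $T-2$ we have $Y=\overline W$. The components $a,x_j,y_j$ and $Z_1$ are ordinary integrals of the control. So $f$ is adapted to $(\theta,\overline W)$, and $Z_1$ is $\mathscr G$-measurable. Put
$$\mathscr H=\mathscr G\vee\sigma\Big(\int_1^{T-2}f\,dW^\perp\Big).$$
Then $\xi_{T-2}$ is $\mathscr H$-measurable. Hence so are the whole path of $Y$ and the guess $V_T$.

Given $\mathscr G$, the variables $\Delta_1W^\perp$ and $\int f\,dW^\perp$ are jointly Gaussian Wiener integrals. Thus $\Delta_1W^\perp$ is Gaussian given $\mathscr H$. Its conditional variance is the squared $L^2$ distance from $\mathbf 1_{[1,2]}$ to the span of the components of $f$. By Lemma 3.3(i), this is at least $1/(1+s^2)$. With (3.6) we obtain
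$$\big|\mathbb E[Z_T\mid\mathscr H]\big|\le\Gamma|Z_1|.\tag{3.9}$$
Consequently
$$2\,\mathbb E\operatorname{Re}(\overline V_TZ_T)\le2\Gamma\,\mathbb E\big[|V_T||Z_1|\big]\le\Gamma\,\mathbb E\big[|V_T|^2+|Z_1|^2\big]\le\Gamma\,\mathbb E\|u\|^2.$$
This gives $J_\gamma(u)\ge\frac12(\gamma-\Gamma)\mathbb E\|u\|^2$.

**Step 2: unboundedness for $\gamma<\Gamma$.** Take $p,q,\lambda$ and the control of Lemma 3.3(ii), and multiply that control by $\ell>0$. From the $\xi$-components of $Y$, the agent obtains
$$S=\ell^{-1}\langle\lambda,\Delta_{T-2}Y\rangle=p\,\Delta_1W^0+q\,\Delta_2W^0+\ell^{-1}\langle\lambda,\Delta_{T-2}\overline W\rangle.$$
Let $\mu$ and $\sigma^2$ be the conditional mean and variance of $\Delta_1W^0$ given $(S,\Delta_1\theta,\Delta_2\theta)$. The variance is deterministic and tends to $\bar\rho^2/(1+p^2/q^2)$ as $\ell\to\infty$. By Lemma 3.2, we can fix $p,q,\ell$ so that $e^{-\kappa^2\sigma^2/2}>\gamma$.

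For $b>0$, use $u^Z=b$ while loading and $u^V=be^{\mathrm i\kappa\mu}$ while guessing. This control is bounded and admissible, and
$$J_\gamma(u)=b^2\big(\gamma-e^{-\kappa^2\sigma^2/2}\big)+C,$$
with $C$ independent of $b$. Let $b\to\infty$. ∎

**Corollary 3.5.** *The following hold with the fixed $n,m,T$ of Theorem 3.4.*

*(i) Fix $\rho<1$ and $\delta\in(0,1)$. From a Turing machine one can compute a system with $\gamma_*(\rho)=1$ if the machine halts, and $0<\gamma_*(\rho)\le\delta$ otherwise.*

*(ii) Fix $\rho<1$ and $\gamma=\frac12$. No algorithm distinguishes systems with $J_\gamma(u)\ge\frac18\mathbb E\|u\|^2$ for all admissible $u$ from systems with $\inf J_\gamma=-\infty$. Every r.e. set of well-posed systems omits one of the first kind.*

*(iii) One fixed system has $\gamma_*(1)=1$, while $\gamma_*(\rho)$ is noncomputable for every computable $\rho<1$.*

*(iv) For computable $\rho<1$, every left-computable number in $(0,1)$ is the critical weight of some system.*

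*Proof.* (i) Choose $\kappa$ with $e^{-\kappa^2\bar\rho^2/4}\le\delta$. Use the program that lists $1$, simulates the machine, and lists all positive integers if the machine halts. Then $s=\infty$ if it halts, and $s=1$ otherwise.

(ii) Apply (i) with $\delta=\frac14$. The set of non-halting machines is not r.e.

(iii) Take $s>0$ left-computable but not computable. By (3.8), $s$ can be computed from $\rho$ and $\gamma_*(\rho)$.

(iv) Given such a number $\Gamma$, choose $\kappa$ with $e^{-\kappa^2\bar\rho^2/2}<\Gamma$. Solving (3.8) expresses $s$ as an increasing computable function of $\Gamma$. So $s$ is positive and left-computable. ∎

**Remark 3.6.** By Proposition 2.2, these systems have a relaxed compensator for every $\gamma>1$ and for no $\gamma<1$. The compensator threshold is thus (3.8) with $s=\infty$. If the agent ignores her sensor, the same proof gives (3.8) with $s=0$. The true critical weight can lie arbitrarily near either bound, and no algorithm can tell which.

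## 4. Constant Coefficients

A second natural extension of [6] keeps $\rho=1$, but lets state and control multiply an unobserved private noise. Let $W=(W^1,\dots,W^r)$ be a further independent Brownian motion. Replace (1.1) by
$$dX=(AX+Bu)\,dt+\sum_{l=1}^r(D_lX+F_lu)\,dW^l,\qquad X_0=0,\qquad T=1.\tag{4.1}$$
The observations, cost and admissible controls are as before. All matrices are now constant, so the order of the stages must be enforced by the residuals themselves.

### 4.1 Bilinear differential encoding

Take any $U$, and use Section 3.1 with $\tau=2\pi$. All variables are now functions of time. The *multipliers* $\Lambda$ include $\lambda$. The *registers* $\mathbf x$ include $a$, real $x_j$ and complex $\zeta_j$, for $1\le j\le k+1$. Put
$$h=\lambda_0\Phi_0[a],\qquad g=\lambda_{k+3}a_*.$$
The residuals include (3.1) and, for each $j$,
$$\dot\lambda_0\Phi_0[a],\qquad\dot\lambda_0x_j,\qquad\lambda_0x_j-\lambda_j\Phi_0[a],\qquad\frac{d}{dt}(\lambda_0\zeta_j)-\mathrm i\dot\lambda_j(\zeta_j+\Phi_0[a]).\tag{4.2}$$
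We also impose two alternatives at each time:

- **(A)** either $\dot h$ vanishes, or all $\lambda_j\Phi_0[a]$ and $\lambda_0\zeta_j$ vanish, $1\le j\le k+1$;
- **(B)** either $g$ vanishes, or all $\lambda_0\zeta_j$ and all expressions (3.2) vanish.

An alternative between vectors $y_1$ and $y_2$ is imposed through new scalar multipliers $\mu_1,\mu_2$, new registers $w_1,w_2$, and the residuals
$$y_l-(\mu_1+\mu_2)w_l,\qquad\mu_lw_l\qquad(l=1,2).\tag{4.3}$$
If these have norm at most $\eta/3$, then $|y_l|\le\eta$ for an index $l$ maximizing $|\mu_l|$. Conversely, suppose $y_1,y_2$ are smooth with disjoint compact supports. Then (4.3) vanishes for $w_l=y_l$ and smooth $\mu_l$ with $\mu_1+\mu_2=1$ and $\mu_l=0$ on the support of $y_l$.

Let $\mathbf r$ be the real vector of all residuals (3.1), (4.2) and (4.3). It is bilinear in $(\Lambda,\dot\Lambda)$ and $(\mathbf x,\dot{\mathbf x})$, with constant integer coefficients.

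**Lemma 4.1.** *(i) Suppose $U$ has no integer zero. Let $t\le1$, $\Lambda\in H^3(0,t)$ and $\mathbf x\in H^2(0,t)$, with $\mathbf x(0)=\dot{\mathbf x}(0)=0$. Then $\|g\|\le3K\|\dot{\mathbf r}\|$ on $(0,t)$.*

*(ii) Suppose $U$ has an integer zero. For every $\vartheta\in(0,1)$, there are smooth $\Lambda,\mathbf x$ compactly supported in $(0,\vartheta)$ with $\mathbf r\equiv0$ and $g\not\equiv0$.*

*Proof.* (i) Put $\eta=3\|\dot{\mathbf r}\|$. Since $\mathbf r(0)=0$, we have $|\mathbf r|\le\eta/3$ throughout. So (A) and (B) hold within $\eta$ at each time. It suffices to show that $|g|\le K\eta$ everywhere.

Suppose $|g(t_1)|>K\eta$. The second option of (B) then holds at $t_1$, so Lemma 3.1 applies there. In particular $h(t_1)\neq0$ and $|h(t_1)|\ge100\eta$.

Let $t_0$ be the last time in $[0,t_1]$ at which the second option of (A) holds within $\eta$. It exists because that option holds at time $0$. On $(t_0,t_1]$ we have $|\dot h|\le\eta$. Hence on $[t_0,t_1]$, the function $h$ varies by at most $\eta$, does not vanish, and satisfies $|h|\ge99\eta$.

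Fix $j$. On this interval put
$$\omega_j=\lambda_j/\lambda_0,\qquad m_j=\dot\lambda_j/\lambda_0,\qquad\psi=\lambda_0\zeta_j+h.$$
The last residual in (4.2) gives $|\dot\psi-\mathrm im_j\psi|\le2\eta$. Since $m_j$ is real and $|\psi-h|\le\eta$ at $t_0$, we get $|\psi|\le|h|+4\eta\le2|h|$.

The first residual in (4.2) gives $|\dot\lambda_0/\lambda_0|\le\eta/|h|\le1$. The other two then give
$$|h(m_j-\dot\omega_j)|=\Big|\dot\lambda_0x_j-\frac{\dot\lambda_0}{\lambda_0}\big(\lambda_0x_j-\lambda_j\Phi_0[a]\big)\Big|\le2\eta.$$
Therefore the derivative of $\psi e^{-\mathrm i\omega_j}$ has modulus at most $6\eta$.

At $t_0$ we have $|\psi e^{-\mathrm i\omega_j}-h|\le\eta+|h\omega_j|\le2\eta$. At $t_1$ we have $|\psi-h|\le\eta$, by (B). Adding these errors and the variation of $h$ gives
$$|h(t_1)|\,\big|e^{-\mathrm i\omega_j(t_1)}-1\big|\le10\eta.$$
So each $\omega_j(t_1)$ is within $5\pi\eta/|h(t_1)|\le20\chi$ of $2\pi\mathbb Z$. Lemma 3.1(ii) produces an integer zero of $U$, a contradiction.

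(ii) Choose nonzero smooth bumps $h,\phi,\lambda_{k+3}$ supported in $(0,\vartheta)$. Require $h=1$ near the support of $\phi$, and $\phi=1$ near the support of $\lambda_{k+3}$. Let $\lambda_0=1$, and let $\lambda_1,\dots,\lambda_{k+2}$ be $\phi$ times their values in (3.3). Set
$$a_\alpha=h\lambda^\alpha/\Phi_0(\lambda),\qquad x_j=h\lambda_j,\qquad\zeta_j=h(e^{\mathrm i\lambda_j}-1).$$
Then $\Phi_0[a]=h$, and (3.1) and (4.2) vanish. In each of (A) and (B), the two vectors have disjoint compact supports, so (4.3) can be made to vanish. Finally, multiply all multipliers by a cutoff supported in $(0,\vartheta)$ that equals $1$ near the support of $h$. ∎

### 4.2 Undecidability

We use the conditionally Gaussian filter [9, Theorems 12.6 and 12.7] in the following form. *Let*
$$d\Xi=\mathcal A\,\Xi\,dt+\mathcal M_t(Y)\,dW,\qquad dY=\mathcal G\,\Xi\,dt+d\overline W,$$
*with zero initial values. Suppose $\mathcal A,\mathcal G$ are constant, and $\mathcal M$ is nonanticipative with $\int_0^1|\mathcal M_t|^4dt$ bounded. Then $\Xi_t$ is Gaussian given the observations up to time $t$. Its conditional covariance solves the Kalman–Bucy Riccati equation along the realized path of $\mathcal M$.*

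**Theorem 4.2.** *There are fixed $n,m,r$ with the following property. From a Turing machine and a rational $\delta\in(0,1)$, one can compute constant integer matrices for (4.1), (1.2) and (1.3) such that:*

*(i) if the machine halts, the critical weight is $1$;*

*(ii) otherwise $J_\gamma(u)\ge\frac12(\gamma-\delta)\,\mathbb E\|u\|^2$ for every admissible $u$.*

*Proof.* By [11], one can compute a polynomial $U$, with a fixed number of unknowns and bounded degree, that has an integer zero exactly when the machine halts. Choose an integer $M\ge3K/\delta$ and write
$$(g,M\dot{\mathbf r})=\mathcal M_0^\top\Lambda+\mathcal M_1^\top\dot\Lambda+\mathcal M_2^\top\ddot\Lambda.$$
The matrices $\mathcal M_l$ are linear in $(\mathbf x,\dot{\mathbf x},\ddot{\mathbf x})$ with integer coefficients. The first coordinate $g$ corresponds to $W^1$.

The control is $u=(\ddot{\mathbf x},b,v)$, with $b,v$ scalar. The state is $(\mathbf x,\dot{\mathbf x},\xi^0,\xi^1,\xi^2,Z,V)$, where
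$$d\xi^0=\mathcal M_0\,dW,\qquad d\xi^1=-\xi^0dt+\mathcal M_1\,dW,\qquad d\xi^2=-\xi^1dt+\mathcal M_2\,dW,$$
$$dZ=b\,dW^1,\qquad dV=v\,dt.$$
Let $G$ project onto $\xi^2$, and let $\langle LX,X\rangle=-2VZ$. The signal $\theta$ is independent of $(W,\overline W)$, and we count it as a pure-noise component of $Y$.

Suppose $\Lambda\in H^3(0,t)$ is deterministic and $\Lambda,\dot\Lambda,\ddot\Lambda$ vanish at $t$. Itô's formula for $\langle\Lambda,\xi^0\rangle+\langle\dot\Lambda,\xi^1\rangle+\langle\ddot\Lambda,\xi^2\rangle$ gives
$$-\int_0^t\langle\Lambda''',dY\rangle=\int_0^t\big\langle(g,M\dot{\mathbf r}),dW\big\rangle-\int_0^t\langle\Lambda''',d\overline W\rangle,\tag{4.4}$$
where only the $\xi^2$-components of $Y$ and $\overline W$ appear.

(ii) First let $u$ be deterministic. The system is then Gaussian, so the conditional variance of $Z_t$ is the least mean-square error of a linear estimator. The other components of $Y$ are independent noise, and every $L^2$ kernel has the form $-\Lambda'''$. By (4.4) and Lemma 4.1(i), with norms on $(0,t)$, the variance is at least
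$$\inf_\Lambda\big(\|b-g\|^2+M^2\|\dot{\mathbf r}\|^2\big)\ \ge\ \inf_g\big(\|b-g\|^2+\delta^{-2}\|g\|^2\big)=\frac{\|b\|^2}{1+\delta^2}.$$

Now let $u$ be admissible. Stop it when $\int|u|^4dt$ reaches a given level. The stopped controls are admissible and converge to $u$ in $L^2$, so it suffices to treat them.

Apply the filtering theorem to $\Xi=(\xi^0,\xi^1,\xi^2,Z)$. The conditional variance of $Z_t$ equals the deterministic one for the realized control path, so the preceding bound holds pathwise. The filter $\widehat Z_t$ therefore satisfies
$$\mathbb E\widehat Z_t^2\le\Big(1-\frac1{1+\delta^2}\Big)\mathbb E\int_0^tb^2\le\delta^2\,\mathbb E\|b\|^2.$$
Since $Z$ is a martingale and $v$ is adapted to the observations,
$$2\,\mathbb E[V_1Z_1]=2\int_0^1\mathbb E[v_t\widehat Z_t]\,dt\le\delta\,\mathbb E\big[\|v\|^2+\|b\|^2\big].$$
This proves (ii).

(i) Every admissible control satisfies $2\mathbb E[V_1Z_1]\le\mathbb EV_1^2+\mathbb EZ_1^2\le\mathbb E\|u\|^2$. So the critical weight is at most $1$.

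Take $\Lambda,\mathbf x,g$ from Lemma 4.1(ii). Steer the registers along $\ell\mathbf x$, and let $b=\ell^2g$. By (4.4),
$$S:=-\ell\int_0^\vartheta\langle\Lambda''',dY\rangle=Z_1-\ell\int_0^\vartheta\langle\Lambda''',d\overline W\rangle.$$
Let $v=S/\sqrt{1-\vartheta}$ on $(\vartheta,1]$, and $v=0$ earlier. Then
$$J_\gamma(u)=\ell^4\|g\|^2\big(\gamma-\sqrt{1-\vartheta}\big)+O(\ell^2).$$
For $\gamma<1$, take $\vartheta$ small and let $\ell\to\infty$. ∎

**Remark 4.3.** The controls used in (i) are affine in the observation. Theorem 4.2 therefore remains true if only affine strategies are allowed.

## 5. Applications

### 5.1 $\varepsilon$-Nash equilibrium

Give each of $N$ agents a copy of the system in Theorem 3.4, with her own sensor noise and with common $W^0$ and $\theta$. For $\rho=1$ this is a game of the type in [6], with zero interaction coefficients. An admissible profile is an *$\varepsilon$-Nash equilibrium* if no agent can lower her cost by more than $\varepsilon$.

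**Proposition 5.1.** *If $\gamma\ge\gamma_*(\rho)$, the zero profile is an exact Nash equilibrium for every $N$. If $\gamma<\gamma_*(\rho)$, there is no $\varepsilon$-Nash equilibrium for any $N$ and any finite $\varepsilon$. For fixed $\rho<1$ and $\gamma=\frac12$, no algorithm decides which case holds.*

*Proof.* Each agent's cost is $J_\gamma$ of her own control. In the first case it is minimized by zero. In the second case it is finite at every admissible control, but unbounded below. The last assertion follows from Corollary 3.5(i). ∎

### 5.2 Definite weights

The hypotheses of [6] allow a noise-free individual sensor. With such a sensor, the obstruction reaches problems for which $P=0$ is already a compensator.

**Proposition 5.2.** *Modify the system of Theorem 3.4 by removing $u^Z$, starting from $Z_0=1$, and observing $dY=GX\,dt$. Let $\Gamma$ be the right side of (3.8). Then*
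$$\inf_u\ \frac12\,\mathbb E\big[\|u\|^2+|V_T-Z_T|^2\big]=\frac12-\frac{\Gamma^2}{4}.$$
*For the system of Corollary 3.5(iii), this value is noncomputable at every computable $\rho<1$.*

*Proof.* The proof of (3.9) still applies, now with $Y=0$ up to time $T-2$. So twice the cost is at least
$$\mathbb E\big[2|V_T|^2-2\Gamma|V_T|+1\big]\ge1-\Gamma^2/2.$$
Conversely, the statistic $S$ in the proof of Theorem 3.4 now equals $p\Delta_1W^0+q\Delta_2W^0$ for every $\ell>0$. While guessing, use $u^V=\frac12e^{\mathrm i\kappa\mu-\kappa^2\sigma^2/2}$. Twice the cost is then $1-\frac12e^{-\kappa^2\sigma^2}+O(\ell^2)$. Let $\ell\to0$, and then let $p/q\to s$. ∎

## 6. Conclusion

With an exact common observation, relaxed compensators determine the critical weight and make it computable. With any fixed error in that observation, they remain sufficient for well-posedness, but no effectively checkable condition can complete them to a criterion. The same obstruction arises for multiplicative private noise, even with constant coefficients.

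Our dimensions are fixed but large, and the examples use no mean-field interaction. Theorem 3.4 uses time-dependent coefficients, while Theorem 4.2 uses many noises. We make no claim for constant coefficients with a single noise.

## Appendix A. Proof of Proposition 2.2

(i) Let $\mathcal R_t$ be the block matrix in (2.1). Itô's formula for $\langle P_tX_t,X_t\rangle$ gives
$$2J_\gamma(u)=\mathbb E\Big[\int_0^T\big\langle\mathcal R_t(X_t,u_t),(X_t,u_t)\big\rangle dt+\langle(L-P_T)X_T,X_T\rangle\Big]\ge0.$$

(ii) We use [17, Theorem 4.5]: *an LQ cost with bounded deterministic coefficients is uniformly convex on square-integrable $W^0$-adapted controls if and only if its Riccati equation has a solution $P$ with $R+F^\top PF\gg0$, where $R$ is the control weight.*

Call a control *polynomial* if it is constant on the intervals of a rational grid, with values that are rational polynomials in earlier grid increments of $W^0$. For $\rho=1$ these controls are admissible, also in the sense of [6]. They are dense among square-integrable $W^0$-adapted controls, and closed under multiplication by integers.

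Fix $\gamma\ge0$. If some polynomial control has $J_\gamma<0$, scaling shows that the problem is ill-posed. Otherwise $J_\gamma\ge0$ on all square-integrable $W^0$-adapted controls.

In the second case, let $\gamma'>\gamma$. For small $\epsilon>0$, the cost with state weight $-\epsilon I$, control weight $(\gamma'-\epsilon)I$ and terminal weight $L-\epsilon I$ is uniformly convex. Its Riccati solution satisfies (2.1) for $\gamma'$, with margin $\epsilon I$ in each inequality. This solution is piecewise $C^1$. Hence a nearby continuous piecewise affine function with rational data is also a compensator for $\gamma'$.

Together with (i), this shows that every $\gamma>\gamma_*(1)$ has a rational piecewise affine compensator. It also shows that every $\gamma\in[0,\gamma_*(1))$ has a polynomial control of negative cost.

For rational $\gamma$, both kinds of witness can be verified. For the first, the inequalities are affine in time on each piece, so it suffices to test rational matrices at the endpoints. For the second, the mixed moments of $X$, up to degree two, and the Brownian increments solve a finite linear differential system with piecewise constant rational coefficients. The cost is therefore computable, and strict negativity can be confirmed.

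Enumerating both kinds of witness, starting from the lower bound $0$, gives upper and lower bounds that converge to $\gamma_*(1)$. ∎
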